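# A lower bound for three-dimensional bin packing that approximately dominates all dual feasible functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the three-dimensional finite bin packing problem (3BP), boxes of integer sizes must be packed, with parallel edges and no overlaps, into as few identical bins as possible. The standard lower bounds rescale the sides of the items by dual feasible functions taken from a fixed catalogue. We study a bound that puts weights on the cells of the bin instead. It dominates the bound given by *every* triple of dual feasible functions, and it can be approximated within a factor $1-\varepsilon$ in time polynomial in the input length and in $1/\varepsilon$. Both results also hold when each item has a set of allowed 90° rotations. Unless P = NP, no polynomial-time bound achieves this dominance without any loss. On a family of instances the new bound is exact, while all modified-volume bounds reach, in the limit, at most 27/32 of the optimum. Finally, for fixed orientations and even bin sizes, we prove that the worst-case performance ratio of Boschetti's bound lies between 1/6 and 1/3.

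*Keywords:* Bin packing; Lower bound; Dual feasible function; Worst-case analysis

## 1. Introduction

The three-dimensional finite bin packing problem (3BP) asks for the least number $Z$ of identical bins that can hold $n$ given rectangular items, placed with their edges parallel to those of the bins. It contains the one-dimensional problem (1BP) and is therefore strongly NP-hard. Following Boschetti [5], we write 3BP|O|F when the orientations are fixed and 3BP|M|F when each item has its own set of allowed orientations.

Lower bounds for the 3BP|O|F have been improved through a sequence of dominance theorems. Fekete and Schepers [12] used dual feasible functions to dominate the bound of Martello et al. [20]. Boschetti [5] gave an $O(n^5)$ bound $L_B$ that dominates both, and left its worst-case performance ratio open. Liao and Hsu [19] later improved on $L_B$.

The natural end of this sequence is the value $\Lambda_{DFF}$ given by the best triple of dual feasible functions for the instance at hand. Finding such a triple is a nonconvex problem. Caprara and Monaci [7] optimize the rescaling in two dimensions by bilinear programming, and Belov et al. [4] use a sequence of linear programs. We know of no earlier polynomial-time bound that is guaranteed to approach $\Lambda_{DFF}$. The set-covering relaxation is stronger than $\Lambda_{DFF}$, but its pricing problem is the three-dimensional knapsack problem, for which the published algorithms give only constant factors [15].

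In this paper we study a bound $\Lambda$ obtained by weighting the unit cells of the bin. We prove the following.

1. $\Lambda_{DFF}\le\Lambda\le Z$, and a valid lower bound of value at least $\lceil(1-\varepsilon)\Lambda\rceil$ can be computed in time polynomial in the input length and in $1/\varepsilon$ (Theorems 1 and 2). This is our main result: up to $\varepsilon$, it replaces dominance over particular functions by dominance over all of them. It extends to the 3BP|M|F (Theorem 6), and the loss cannot be removed unless P = NP (Theorem 3).
2. For fixed orientations, rescalings that depend on the individual item exceed $\Lambda$ by at most $O(\log(\Lambda+2))$ (Theorem 4).
3. On a family of instances $\Lambda=Z$, while $L_B$ and all modified-volume bounds are at most $(27/32+o(1))Z$. This remains true if the 1BP on the modified volumes is solved exactly (Theorem 5).
4. For fixed orientations and even bin sizes, $Z\le\lfloor(13L_B+7)/3\rfloor\le 6L_B$, and $Z=3L_B$ can occur (Theorems 7 and 8).

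The last result brackets the ratio asked for in [5] but does not determine it. The factor 6 equals the best published absolute guarantee for the 3BP|O|F, due to Kar et al. [16], whose algorithm relies on heavy enumeration. Our construction is elementary and uses fewer than $6Z$ bins whenever $Z\ge2$. For large $Z$, the asymptotic ratios 2.86 of Caprara [6] and 2.54 of [16] are better than our 13/3.

Section 2 fixes the notation and Section 3 reviews the known bounds. The new bound is presented in Section 4 and extended to rotations in Section 5. Section 6 contains the worst-case analysis.

## 2. Problem description

The bins have size $(W,H,D)$ and volume $V=WHD$. Item $j\in J=\{1,\dots,n\}$ has size $(w_j,h_j,d_j)$ and volume $v_j$. All sizes are positive integers encoded in binary, and every item fits into a bin. Orientations are fixed except in Section 5.

Rounding down all coordinates of a feasible packing keeps it feasible, so we consider integer coordinates only.

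A lower bound $L$ *dominates* $L'$ if $L\ge L'$ on every instance. Its *worst-case performance ratio* is the infimum of $L/Z$ over all instances. We write $\nu=\sum_j v_j/V$, so that $\lceil\nu\rceil$ is the continuous lower bound.

## 3. Known lower bounds for the 3BP|O|F

### 3.1. Bounds based on modified volumes

A *dual feasible function* (DFF) for capacity $C$ is a map $f:\{1,\dots,C\}\to[0,1]$ such that $\sum_i f(x_i)\le1$ whenever $\sum_i x_i\le C$, with repetitions allowed. Let

$$\Lambda_{DFF}=\max_{f_1,f_2,f_3}\ \sum_{j\in J}f_1(w_j)f_2(h_j)f_3(d_j),$$

where $f_1,f_2,f_3$ are DFFs for the capacities $W,H,D$.

More generally, a *conservative scale* for the widths is a vector $a\ge0$ such that $\sum_{j\in X}a_j\le1$ for every $X\subseteq J$ of total width at most $W$. Given scales $a,b,c$ for the widths, heights and depths, the *modified volume* of item $j$ is $a_jb_jc_j$. Fekete and Schepers [12] showed that the modified volumes of the items in one bin sum to at most 1.

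Let $\Lambda_{CS}$ be the maximum of $\sum_j a_jb_jc_j$ over all scales. Let $L_{MV}$ be the maximum, over all scales, of the exact optimum of the 1BP with weights $a_jb_jc_j$ and capacity 1. Then

$$\Lambda_{DFF}\le\Lambda_{CS}\le L_{MV}\le Z .$$

By a *modified-volume bound* we mean any lower bound for one of these 1BP instances. None exceeds $L_{MV}$.

### 3.2. The lower bound by Boschetti

The bound $L_B$ of [5] is the maximum of three quantities over the integers $1\le p\le W/2$, $1\le q\le H/2$, $1\le r\le D/2$.

The first two discard every item with $w_j<p$, $h_j<q$ or $d_j<r$. Call a width *full* if it exceeds $W-p$, and define full heights and depths in the same way with $q$ and $r$.

* $L_1'$ rounds the full sides up to the bin size and applies a 1BP bound to the resulting volumes. It is a modified-volume bound.
* $L_1''$ counts the items with three full sides. For each axis, it then adds a 1BP bound for the items whose only non-full side lies along that axis.
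* $L_2^{\rm new}$ is the maximum of $\lceil\sum_j e_p(w_j)e_q(h_j)e_r(d_j)\rceil$, where, for the relevant capacity $C$, $e_s$ is the DFF

$$e_s(x)=\begin{cases}\lfloor x/s\rfloor/\lfloor C/s\rfloor & \text{if } x\le C/2,\\ 1-\lfloor (C-x)/s\rfloor/\lfloor C/s\rfloor & \text{if } x>C/2\end{cases}\tag{1}$$

(see also Carlier et al. [8]). Thus $L_2^{\rm new}\le\lceil\Lambda_{DFF}\rceil\le L_{MV}$.

The implementation in [5] restricts the parameters to item sizes. We assume that the values $1$, $\lfloor C/3\rfloor+1$ and $C/2$ are also tried when the definition admits them. This does not change the order of the running time. Our comparisons hold both for this version and for the maximum over all parameters.

## 4. New lower bound for the 3BP|O|F

### 4.1. Lower bound $\Lambda$

Divide the bin into $V$ unit cells. A *placement* of item $j$ is the set of cells that it occupies at some integer position inside the bin. Let $\mathcal P_j$ be the set of its placements. A *weighting* $\mu$ gives each cell a nonnegative weight, with total weight at most 1. Define

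$$\pi_j(\mu)=\min_{P\in\mathcal P_j}\mu(P),\qquad \Lambda=\max_\mu\sum_{j\in J}\pi_j(\mu).\tag{2}$$

Problem (2) is a linear program. Its dual places each item fractionally so as to minimize the largest load of a cell. This is the continuous relaxation of the position-indexed model of Beasley [3] (see Allen et al. [2] for three dimensions), and Letchford and Amaral [17] studied the corresponding bound for pallet loading. So the program is not new. Its size, however, is exponential in the input length. Our contribution is to compare it with the bounds of Section 3 and to approximate it in polynomial time.

**Theorem 1.** $\Lambda_{DFF}\le\Lambda\le Z$.

**Proof.** The items of one bin occupy disjoint placements, so their values $\pi_j(\mu)$ sum to at most 1. Hence $\Lambda\le Z$.

Let $f$ be a DFF for capacity $C$. Consider its superadditive closure (cf. [9])

$$F(t)=\max\Big\{\sum_i f(x_i):\ \sum_i x_i\le t\Big\},\qquad t=0,\dots,C .$$

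The function $F$ is nondecreasing, $F(0)=0$, $F(C)\le1$, and $F(t+x)\ge F(t)+f(x)$ whenever $t+x\le C$. Hence the numbers $m(t)=F(t)-F(t-1)$ are nonnegative and sum to at most 1, and any $x$ consecutive ones sum to at least $f(x)$.

Given DFFs $f_1,f_2,f_3$, build $m_1,m_2,m_3$ in this way and set

$$\mu(t_1,t_2,t_3)=m_1(t_1)\,m_2(t_2)\,m_3(t_3).\tag{3}$$

This is a weighting. A placement is a product of three intervals, so $\pi_j(\mu)\ge f_1(w_j)f_2(h_j)f_3(d_j)$ for every $j$. □

Thus the search for a good triple of DFFs is a search among the product weightings (3). Dropping the product form makes the problem convex, and the bound stays valid.

### 4.2. Computing $\Lambda$

We use the multiplicative update scheme of Garg and Könemann [13]. As in its geometric applications (e.g. [1]), the weights are stored implicitly. Here the placements must also be searched implicitly.

**Theorem 2.** For every rational $\varepsilon\in(0,1)$ one can compute a number $\Lambda_\varepsilon$ such that $0<\Lambda_\varepsilon\le\Lambda$ and, if $\Lambda\ge1$, $\Lambda_\varepsilon\ge(1-\varepsilon)\Lambda$. In all cases

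$$\lceil(1-\varepsilon)\Lambda\rceil\le\lceil\Lambda_\varepsilon\rceil\le Z .$$

The computation takes $O\big((n\varepsilon^{-2}\log 2V)^4\big)$ arithmetic operations on rationals of polynomial length.

**Proof.** The uniform weighting gives $\Lambda\ge\nu$. Item $j$ has $\lfloor W/w_j\rfloor\lfloor H/h_j\rfloor\lfloor D/d_j\rfloor\ge V/(8v_j)$ disjoint placements, so $\Lambda\le8\nu$. Put

$$\theta=\varepsilon/10,\qquad U=\max\{1,8\nu\},\qquad \eta=\theta/U,\qquad T=\lceil\theta^{-2}\rceil\,\lceil\log_2 2V\rceil .$$

Start with weight $y=1$ on every cell and run $T$ phases. In each phase, for $j=1,\dots,n$ in turn, choose a placement $P\in\mathcal P_j$ of minimum current weight $y(P)$ and multiply the weight of each of its cells by $1+\eta$. Let $y^t$ be the weights after phase $t$, and let $Y_t$ be their sum, with $Y_0=V$. Return

$$\Lambda_\varepsilon=\max_{1\le t\le T}\sum_j\pi_j(y^t/Y_t).$$

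Clearly $0<\Lambda_\varepsilon\le\Lambda$.

*Part 1: accuracy.* Weights never decrease. Hence the placement chosen for item $j$ in phase $t$ had, when it was chosen, weight at most $\min_{P\in\mathcal P_j}y^t(P)$. Summing over $j$ gives $Y_t-Y_{t-1}\le\eta\Lambda_\varepsilon Y_t$. Since $\eta\Lambda_\varepsilon\le\eta U=\theta$,

$$\ln Y_T\le\ln V-T\ln(1-\eta\Lambda_\varepsilon)\le\ln V+\frac{T\eta\Lambda_\varepsilon}{1-\theta}.\tag{4}$$

Under an optimal weighting, the $nT$ chosen placements have total weight at least $T\Lambda$. So some cell belongs to at least $T\Lambda$ of them. Since $\eta\le\theta$,

$$\ln Y_T\ge T\Lambda\ln(1+\eta)\ge(1-\theta)T\eta\Lambda.\tag{5}$$

Inequalities (4) and (5) give

$$\Lambda_\varepsilon\ge(1-\theta)^2\Lambda-\frac{\ln V}{T\eta}\ge(1-2\theta)\Lambda-\theta U .$$

If $\Lambda\ge1$, then $U\le8\Lambda$ and $\Lambda_\varepsilon\ge(1-10\theta)\Lambda=(1-\varepsilon)\Lambda$. If $\Lambda<1$, then $\lceil\Lambda_\varepsilon\rceil=1=\lceil\Lambda\rceil$.

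*Part 2: running time.* On each axis, call *breakpoints* the coordinates of the two bin walls and of the faces of the placements chosen so far. There are at most $2nT+2$ of them. They cut the bin into $O((nT)^3)$ blocks, on each of which $y$ is constant. We store one number per block.

Consider item $j$ with its second and third coordinates fixed. Its weight is a piecewise linear function of its first coordinate $x\in[0,W-w_j]$, and the slope changes only when $x$ or $x+w_j$ is a breakpoint. Call these values of $x$ *critical*. They are integers and include both ends of the range, so the minimum is attained at one of them.

Applying this argument to the three axes in turn shows that some minimum-weight placement has three critical coordinates. There are $O((nT)^3)$ such placements. Temporarily refine the block grid by their faces, which adds $O(nT)$ planes per axis, and compute three-dimensional prefix sums. Each candidate is then evaluated with $O(1)$ operations.

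One minimization, including the update of $y$, therefore takes $O((nT)^3)$ operations, and the algorithm performs $2nT$ minimizations. Each cell weight is a power $(1+\eta)^i$ with $i\le nT$, so all numbers have polynomial length. □

The loss in Theorem 2 cannot be avoided by choosing a different bound.

**Theorem 3.** Unless P = NP, no polynomial-time computable $L$ satisfies $\Lambda_{DFF}\le L\le Z$ on all instances.

**Proof.** We use a standard digit encoding. Let $c_1,\dots,c_m$, $m\ge2$, be an instance of Partition with sum $2B$, and let $M=2mB+1$. For each $i$ create two items, of widths $M^{m+1}+M^i$ and $M^{m+1}+M^i+c_i$. All heights and depths, including those of the bin, are 1, and

$$W=mM^{m+1}+\sum_{i=1}^mM^i+B .$$

The total width is $2W$. If a partition exists, then $Z=2$.

Suppose that a multiset of item widths sums to exactly $W$. It has at most $m$ members, so the addition in base $M$ produces no carry. It therefore contains exactly one member of each pair, and the selected $c_i$ sum to $B$.

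Hence, if no partition exists, the function equal to $x/(W-1)$ on the item widths and to 0 elsewhere is a DFF, and $\Lambda_{DFF}\ge2W/(W-1)>2$. Testing $L\le2$ would thus decide Partition. □

### 4.3. Comparison with conservative scales

A conservative scale can exploit the fact that each item is available only once. We show that this gains little.

We use the following theorem of Hoberg and Rothvoss [14]. There is a constant $K$ such that, if the Gilmore–Gomory relaxation of a 1BP instance (in which patterns may repeat items) has value $z$, then $z+K\log(z+2)$ bins suffice.

**Theorem 4.** $\Lambda_{CS}\le\Lambda+O(\log(\Lambda+2))$.

**Proof.** Let $\psi(x)=x+1+K\log(x+3)$. Take a conservative scale $a$ for the widths and a vector $y\in[0,1]^J$. Let $\lambda$ be the maximum of $\sum_jy_jf(w_j)$ over all DFFs $f$. We claim that

$$\sum_j y_ja_j\le\psi(\lambda).\tag{6}$$

Number the items by nonincreasing width and let $S_j=y_1+\dots+y_j$. Draw $\xi$ uniformly from $[0,1)$, and let $X$ be the set of items $j$ for which $(\xi+S_{j-1},\xi+S_j]$ contains an integer. Then $j\in X$ with probability $y_j$, and $|X\cap\{1,\dots,j\}|\le S_j+1$ for all $j$. Summation by parts gives, for every nondecreasing DFF $f$,

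$$\sum_{j\in X}f(w_j)\le\sum_jy_jf(w_j)+f(w_1)\le\lambda+1 .$$

Let $u$ be a feasible dual solution of the Gilmore–Gomory relaxation for the widths in $X$. Then $f(x)=\max(\{0\}\cup\{u_j: j\in X,\ w_j\le x\})$ is a nondecreasing DFF with $f(w_j)\ge u_j$. So the relaxation has value at most $\lambda+1$, and $X$ splits into at most $\psi(\lambda)$ sets of total width at most $W$. Hence $\sum_{j\in X}a_j\le\psi(\lambda)$, and taking expectations proves (6).

Now take scales $a,b,c$. Their entries are at most 1, because each item fits into a bin. Apply (6) with $y_j=b_jc_j$, and let $f_1$ be a maximizing DFF. Apply it to the heights with $y_j=f_1(w_j)c_j$ to obtain $f_2$, and then to the depths with $y_j=f_1(w_j)f_2(h_j)$. Since $\psi$ is increasing, $\sum_ja_jb_jc_j\le\psi(\psi(\psi(\Lambda_{DFF})))$. Theorem 1 completes the proof. □

### 4.4. Instances on which $\Lambda$ is stronger

Weightings that are not of the form (3) can gain a constant factor. The packing used below is an enlarged version of the solution of the Slothouber–Graatsma puzzle.

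**Theorem 5.** For integers $s,k\ge1$, let the bin be a cube of side $4s$, and take $2ks$ items of each of the sizes $(1,3s,3s)$, $(3s,1,3s)$ and $(3s,3s,1)$. Then $\Lambda=Z=k$, whereas

$$\max\{L_{MV},L_B\}\le\frac{27}{32}\cdot\frac{4s}{4s-1}\,k+12s .$$

For $k=s^2\to\infty$ the right-hand side is $(27/32+o(1))Z$.

**Proof.** Divide the bin into 64 cubes of side $s$, indexed by $\{1,2,3,4\}^3$.

*Part 1: $Z\le k$.* Consider the block of cubes $\{1,2,3\}\times\{2,3,4\}\times\{1\}$, its two cyclic shifts, and the reflections of these three blocks in the centre of the bin. The six blocks are pairwise disjoint. Each holds $s$ items, so one bin holds $2s$ items of each size.

*Part 2: $\Lambda\ge k$.* Mark the 24 cubes that have exactly one index in $\{1,4\}$, and give each of their cells weight $1/(24s^3)$. Along each of its two long sides, a placed item covers the whole middle interval $[s,3s]$ and exactly $s$ units outside it.

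If the unit side of the item lies outside the middle interval, the item covers $2s\cdot2s$ marked cells. Otherwise it covers $2s\cdot s+s\cdot2s$ marked cells. Every placement therefore has weight $1/(6s)$, and there are $6ks$ items.

*Part 3: the bound on $L_{MV}$.* Let $a$ be a conservative scale for the widths. Let $a^*$ be the $s$th largest of its values on the items of width 1, and put $\alpha=\min\{sa^*,1/4\}$. An item of width $3s$ fits beside any $s$ items of width 1, so its value is at most $1-\alpha$. Fewer than $4s$ items of width 1 have a value above $\alpha/s=\min\{a^*,1/(4s)\}$. Call them *exceptional*.

Define $\beta$, $\gamma$ and further exceptional items in the same way from the other two scales. The non-exceptional items have modified volume at most $1/(4s)$ each, and at most $2k\,G(\alpha,\beta,\gamma)$ in total, where

$$G=\alpha(1-\beta)(1-\gamma)+(1-\alpha)\beta(1-\gamma)+(1-\alpha)(1-\beta)\gamma .$$

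The function $G$ is affine in each variable, and its values at the vertices of $[0,1/4]^3$ are $0$, $1/4$, $3/8$ and $27/64$. Thus

$$G\le 27/64\quad\text{on }[0,1/4]^3.\tag{7}$$

Pack the non-exceptional modified volumes by Next Fit, which fills every bin but the last above $1-1/(4s)$. Give each of the at most $12s-3$ exceptional items its own bin. This proves the bound on $L_{MV}$, and hence on $L_1'$ and $L_2^{\rm new}$.

*Part 4: the bound on $L_1''$.* A side of length 1 is never full. A side shorter than the bin is full only if the parameter of its axis is at least 2, and then the items with a unit side on that axis are discarded. So no item has three full sides, and at most one of the three 1BP instances is nonempty. This gives $L_1''\le\lceil k/2\rceil$. □

### 4.5. Overall lower bound $L^*$

We do not claim that $\Lambda$ alone dominates $L_1'$ or $L_1''$, and therefore set

$$L^*=\max\{L_B,\lceil\Lambda_\varepsilon\rceil\}.$$

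Other valid bounds, such as those of [19], may be added to this maximum.

Since $\Lambda\le n$, the choice $\varepsilon=\delta/n$ with $0<\delta<1$ gives

$$L^*\ \ge\ \Big\lceil\sum_jf_1(w_j)f_2(h_j)f_3(d_j)-\delta\Big\rceil\qquad\text{for all DFFs } f_1,f_2,f_3,$$

in time polynomial in the input length and in $1/\delta$. With this choice $L^*=Z$ on the instances of Theorem 5.

## 5. Lower bound for the 3BP|M|F

Let $R_j$ be the nonempty set of size triples allowed for item $j$, each of which fits into the bin. Let $\mathcal P_j$ now contain the placements in all these orientations, and denote the value of (2) by $\Lambda^M$.

**Theorem 6.** For the 3BP|M|F we have $\Lambda^M\le Z$, and Theorem 2 holds with $\Lambda^M$ in place of $\Lambda$. Moreover, for any finite family of DFF triples $(f_1^i,f_2^i,f_3^i)$ and any coefficients $\lambda_i\ge0$ with sum 1,

$$\Lambda^M\ge\sum_{j\in J}\ \min_{(w,h,d)\in R_j}\ \sum_i\lambda_if_1^i(w)f_2^i(h)f_3^i(d).\tag{8}$$

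**Proof.** Validity follows as in Theorem 1. Rotations preserve volume, so $\nu\le\Lambda^M\le8\nu$. The proof of Theorem 2 then applies, with each minimization repeated for at most six orientations. To obtain (8), use the weighting $\sum_i\lambda_i\mu^i$, where $\mu^i$ is the weighting (3) of the $i$th triple. □

For a single triple of the functions (1), the right-hand side of (8) is the quantity that is rounded up in the bound $L_2^M$ of [5].

Inequality (8) can be strict even for identical items. Take $n$ freely rotatable items of size $(1,3,3)$ and a cubic bin of side 4. Parts 1 and 2 of the proof of Theorem 5 give $\lceil\Lambda^M\rceil=Z=\lceil n/6\rceil$. On the other hand, every DFF has $f(1)\le1/4$ and $f(3)\le1-f(1)$. Averaging over the three orientations and using (7) shows that the right-hand side of (8) is at most $9n/64$.

## 6. Worst-case performance

We return to fixed orientations and assume that $W,H,D$ are even. Any instance can be brought to this form by doubling all sizes before the bounds are evaluated.

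### 6.1. Packing into layers

The *area* of item $j$ is $A_j=w_jh_j/(WH)$. The item is *big* if $w_j>W/2$ and $h_j>H/2$. Put $\omega_j=1$ for big items and $\omega_j=3A_j$ for the others.

A *layer* is a set of items whose $w_j\times h_j$ faces can be packed into a $W\times H$ rectangle. Its depth is the largest depth of its items.

We use a special case of Steinberg's theorem [21]: items of total area at most 1/2 form a layer if all their heights are at most $H/2$, or all their widths are at most $W/2$. Layers of area 1/3 go back to Li and Cheng [18] and appear also in [10, 16]. The next lemma builds them with only two layers unaccounted for.

**Lemma 1.** The items can be partitioned into at most two *special* layers and further *regular* layers, with each big item forming a regular layer by itself, so that the following holds. If $N(t)$ is the number of regular layers of depth at least $t$, then

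$$N(t)\le\sum_{j:\,d_j\ge t}\omega_j\qquad(t=1,\dots,D).\tag{9}$$

If one of these $N(t)$ layers is not a big item, the right-hand side can be reduced by 1/2.

**Proof.** Split the items that are not big into two classes: those with $h_j\le H/2$, and the rest, which have $w_j\le W/2$. Treat each class separately, in order of nonincreasing depth. Put each item into the first layer that either contains a single item or would have area at most 1/2 after the insertion. If there is none, open a new layer.

Any two items of a class form a layer, and Steinberg's theorem covers the larger sets. The first layer of each class is special.

Consider one class at the moment when all its items of depth at least $t$ have been inserted. Let $A$ be their total area and $M$ the number of open layers. These are exactly the layers of the class that have depth at least $t$. If $M\le1$, none of them is regular.

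Let $M\ge2$. Each of the first $M-1$ layers has rejected an item, so it contains at least two items. If one of them has area at most 1/3, all items in later layers have area above 1/6. Hence at most one of the first $M-1$ layers has area at most 1/3.

Pair that layer (or any of the first $M-1$, if there is none) with layer $M$. Because of the rejection, the pair has area above 1/2. Therefore $A>(M-2)/3+1/2$, that is, $M-1<3A-1/2$. Adding the contributions of the two classes and of the big items proves the lemma. □

### 6.2. The ratio of $L_B$ and $L^*$

We now pack the layers as a 1BP. As in Caprara [6], the DFF for the last coordinate is chosen after the packing has been built. The case analysis is of the kind used for the one-dimensional ratio 3/4 in [11].

**Theorem 7.** For the 3BP|O|F with even $W,H,D$, let $L=L_2^{\rm new}$. Then

$$Z\le\Big\lfloor\frac{13L+7}{3}\Big\rfloor\le6L .$$

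The same inequalities hold with $L_B$ or $L^*$ in place of $L$.

**Proof.** By (1), $e_1(x)=x/C$. For $C/3<r\le C/2$, the function $e_r$ equals 0 below $r$, equals 1/2 on $[r,C-r]$, and equals 1 above $C-r$. In particular, $e_{W/2}(w_j)e_{H/2}(h_j)=1$ for big items. Since big items have area above 1/4, every item satisfies

$$\omega_j\le3\,e_1(w_j)e_1(h_j)+\tfrac14\,e_{W/2}(w_j)e_{H/2}(h_j).$$

For capacity $D$, let $\varphi$ be any convex combination of $e_1$ and the functions $e_r$ with $D/3<r\le D/2$. It is nondecreasing, and the definition of $L$ gives

$$\sum_j\omega_j\varphi(d_j)\le\tfrac{13}{4}L,\qquad\sum_{j\text{ big}}\varphi(d_j)\le L.\tag{10}$$

Give each special layer its own bin. Pack the depths of the regular layers by First Fit Decreasing into $m$ bins of capacity $D$. Then $Z\le m+2$, so by integrality it suffices to prove

$$3m-2<13L.\tag{11}$$

Since $L\ge1$, we may assume $m\ge2$. Stop the procedure just after bin $m$ is opened, by a layer of depth $\sigma=sD$. Let $Q$ be the set of layers placed so far, and let $\varphi(Q)$ be the sum of $\varphi$ over their depths. All these depths are at least $\sigma$, and each of the first $m-1$ bins is filled above $(1-s)D$. We claim that

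$$\varphi(Q)\le\tfrac{13}{4}L-\tfrac12\varphi(\sigma).\tag{12}$$

If $Q$ consists of big items, this follows from the second inequality in (10). Otherwise the stronger form of (9) holds for all $t\le\sigma$. Multiply the inequality for $t$ by $\varphi(t)-\varphi(t-1)$, where $\varphi(0)=0$, sum over $t$, and apply the first inequality in (10). This gives (12).

*Case 1: $s\le1/4$.* Take $\varphi=e_1$. Then $\varphi(Q)>(m-1)(1-s)+s\ge(3m-2)/4$, and (11) follows from (12).

*Case 2: $s>1/3$.* Take $\varphi=e_r$ with $r=\min\{\sigma,D/2\}$. Each of the first $m-1$ bins holds either two layers of depth at least $r$, or one of depth above $D-r$. Thus $\varphi(Q)\ge m-1/2>(3m-2)/4$, and (11) follows again.

*Case 3: $1/4<s\le1/3$.* Let $e=e_{\lfloor D/3\rfloor+1}$. This function vanishes up to $D/3$, is at least 1/2 above $D/3$, and equals 1 above $2D/3$. Take

$$\varphi=\lambda e_1+(1-\lambda)e,\qquad\lambda=\frac1{4s}\in[3/4,1).$$

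Then $\varphi(\sigma)=1/4$, so every layer of $Q$ has value at least 1/4. Each of the first $m-1$ bins is of one of the following kinds.

* It holds at least three layers. Its value is at least 3/4.
* It holds two layers, one of them deeper than $D/2$. Its value is at least $1/2+1/4$.
* It holds one layer, or two layers deeper than $D/3$. Its $e$-value is at least 1, so its value exceeds $\lambda(1-s)+1-\lambda=3/4$.
* It holds two layers, one of depth at most $D/3$ and the other of depth at most $D/2$. The latter is deeper than $D/3$, because the bin is filled above $2D/3$. The value of the bin exceeds $\lambda(1-s)+(1-\lambda)/2\ge5/8$.

At most one bin is of the last kind. Indeed, if there were two, the layer that opened the later one would have fitted into the earlier one, which then held a single layer of depth at most $D/2$.

Consequently $\varphi(Q)>(3m-2)/4-1/8$, while (12) gives $\varphi(Q)\le13L/4-1/8$. This proves (11).

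Finally, $\lfloor(13L+7)/3\rfloor$ equals 6 for $L=1$ and is less than $6L$ for $L\ge2$. The last statement of the theorem follows from $L\le L_B\le L^*$. □

The proof uses only $(p,q)\in\{(1,1),(W/2,H/2)\}$, with $r$ equal to $1$, $\lfloor D/3\rfloor+1$, $D/2$ or an item depth in $(D/3,D/2]$. After sorting the depths, this part of $L_B$ can be evaluated by prefix sums in $O(n\log n)$ time.

**Theorem 8.** For the 3BP|O|F with even $W,H,D$, the worst-case performance ratios of $L_B$ and of $L^*$ lie in $[1/6,\,1/3]$.

**Proof.** The lower limit is Theorem 7. For the upper limit, take a cubic bin of side 16 and five items of each of the sizes $(1,15,15)$, $(15,1,15)$ and $(15,15,1)$.

Each item has 16 disjoint placements, so $\Lambda\le15/16$. By Theorem 1, the volumes modified by any three DFFs sum to less than 1. Hence $L_1'$ and $L_2^{\rm new}$ are at most 1. The argument in Part 4 of the proof of Theorem 5 gives $L_1''\le1$. Thus $L_B=L^*=1$.

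Call a packed item *inner* if neither of its large faces touches a wall. A bin contains at most two non-inner items of each size. So in a packing with two bins, each of the three sizes has an inner item. Two inner items of different sizes cannot share a bin, because each long side covers the interval $[1,15]$. Hence $Z\ge3$. □

## 7. Conclusions

Weighting the cells of the bin gives a single lower bound that dominates all triples of dual feasible functions, with or without rotations, and admits a fully polynomial approximation scheme. On some instances it exceeds every modified-volume bound by a factor approaching at least 32/27. The running time proved here is a polynomial of high degree, and we report no computational experiments.

For fixed orientations and even bin sizes, the worst-case performance ratio of $L_B$ lies between 1/6 and 1/3. Its exact value remains open. By Theorem 7, it equals 1/6 only if some instance with $L_B=1$ needs six bins.
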